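# The Exact Sample Threshold for Denoising Score Matching in Causal Models with Bounded Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Locatello and Cevher (2023) bounded the error of denoising score matching for additive Gaussian noise models with bounded mechanisms. Their bound contains an unevaluated covering number. We determine how far any guarantee for bounded mechanisms can be improved. With $d$ variables there is a sharp threshold at $e^{\gamma d}$ samples, where $\gamma$ is an explicit common-randomness rate of a Gaussian channel with noisy feedback. Below the threshold, every estimator has worst-case squared error of order $d$. Above it, the error can be exponentially small. For the loss of score-based generative modeling we obtain the whole minimax learning curve, including its leading constant.

## 1 Introduction

Score-based causal discovery reads a causal order from an estimated score (Rolland et al., 2022). Zhu et al. (2023) analyzed the estimation step when the mechanisms, the causal noise and the denoising noise have comparable scales. Their result leaves open how many samples this regime requires.

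**Contributions:** Let the mechanisms be bounded by $C$, let the causal noise have variance $\tau^2$, and let the denoising noise have variance $\sigma^2$. Let $\mathrm{Cap}$ be the capacity of the scalar Gaussian channel with inputs in $[-C,C]$ and noise variance $\tau^2+\sigma^2$. Define $\gamma$ by

$$\tau^2+\sigma^2e^{2\gamma}=(\tau^2+\sigma^2)\,e^{2\,\mathrm{Cap}}.\tag{1}$$

1. We prove that the minimax error of score estimation from $n$ samples falls from order $d$ to $e^{-\Omega(d)}$ as $(\log n)/d$ crosses $\gamma$.
2. We show that the metric entropy of the noised models is at most $e^{(\gamma+\eta)d}$ for every $\eta>0$, even at an exponentially small radius.
3. We show that the minimax time-integrated score error is $\mathrm{Cap}\cdot(d-\gamma^{-1}\log n)_++o(d)$.

**High-level motivation and background:** A causal model can act as a transmitter. It sees the past causal noise and sends bounded signals, namely its mechanisms. The receiver sees the data after denoising noise is added. Early mechanisms can therefore help the receiver recover a label computed from the causal noise. Later mechanisms can read an unknown table at that label. The learner must then see almost every label in training, and there can be about $e^{\gamma d}$ labels. Most of our work goes into proving that no model is harder than this.

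**Notations:** Logarithms are natural. The vectors $Z,Z',Z''$ are fresh standard Gaussians, and $\varphi_t$ is the density of $\mathcal N(0,tI)$. We write $X_t=X+\sqrt tZ$ and $p_t=p*\varphi_t$. For a random vector, $\|X\|=(\mathbb E|X|^2)^{1/2}$. Differential entropy is $h$, and $W_2$ is the quadratic Wasserstein distance. For $X\sim p$ in $\mathbb R^d$, the entropy power and normalized Fisher information are

$$N(X)=\frac{e^{2h(X)/d}}{2\pi e},\qquad J(X)=\frac{\|\nabla\log p(X)\|^2}{d}.$$

We define $N(X|W)$ from $h(X|W)$ in the same way. Constants never depend on $d$ or on the particular model.

## 2 Preliminaries

### 2.1 Score matching

Let $s_t=\nabla\log p_t$. Denoising score matching at level $\sigma$ targets $s_{\sigma^2}$ (Vincent, 2011). Up to a factor of two, its excess loss is

$$L_{\rm DSM}(\hat s,p)=\int|\hat s-s_{\sigma^2}|^2\,p_{\sigma^2}.$$

### 2.2 Causal model

On an unknown directed acyclic graph, the data satisfy

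$$X^{(i)}=f_i(\mathrm{PA}_i(X))+\xi_i,\qquad \xi_i\overset{\rm iid}{\sim}\mathcal N(0,\tau^2).\tag{2}$$

Put $v=\tau^2+\sigma^2$, so that $\mathrm{Cap}=\max_{|A|\le C}I(A;A+\sqrt vZ)$. By Smith (1971), a maximizing law $P^*$ exists, and its output density $\rho$ satisfies

$$\mathrm{KL}(\mathcal N(u,v)\,\|\,\rho)\le\mathrm{Cap}\qquad\text{for all }|u|\le C.\tag{3}$$

Let $m^*=\mathbb E\,\mathrm{Var}(A\mid A+\sqrt vZ)>0$, where $A\sim P^*$.

### 2.3 Score-based generative modeling (SGM)

For diffusion models we use

$$L_{\rm SGM}(\hat s,p)=\frac12\int_{\sigma^2}^\infty\!\int|\hat s_t-s_t|^2\,p_t\;dt.$$

After a change of time, $2L_{\rm SGM}$ is the integral in Theorem 3 of Zhu et al. (2023), taken from $\log(1+\sigma^2)$ to infinity.

## 3 Theoretical results for causal models

### 3.1 Assumptions

**Assumption 1 (Bounded mechanisms).** The constants $C,\tau,\sigma>0$ are fixed and known. Each $f_i$ is measurable and $|f_i|\le C$.

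Let $\mathcal M_d$ be the resulting class. Write $R_{\rm DSM}$ and $R_{\rm SGM}$ for the minimax expected losses over $\mathcal M_d$, given $n$ independent samples of $X$. Throughout, $d\to\infty$ and $(\log n)/d\to a\in[0,\infty)$.

**Remark:** Zhu et al. also require a curvature margin $\mathbb E(\partial_j^2f_i)^2\ge C_m\tau^2>0$ on each edge. Our theorems are unchanged if we require smooth mechanisms with any prescribed margin (Appendix B).

We omit their assumption that the clean score is Lipschitz, because together with the margin it permits no edges. Indeed, if $i$ is the last child of $j$ in a causal order, then $\partial_j^2\log p$ is affine in $x^{(i)}$ with slope $\partial_j^2f_i/\tau^2$. Boundedness forces this slope to vanish.

### 3.2 Error bounds for score matching

**Theorem 1.** *Under Assumption 1:*

1. *If $a<\gamma$, then $\liminf R_{\rm DSM}/d\ge (m^*/v^2)(1-a/\gamma)$. This holds even if the causal order is known.*
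2. *If $a>\gamma$, then $R_{\rm DSM}\le e^{-cd}$ for some $c>0$ and all large $d$.*

**Remark:**

**1):** The zero estimator has loss at most $d/\sigma^2$. Below the threshold, no architecture or training method improves on this by more than a constant factor in the worst case.

**2):** Since $\mathrm{Cap}\le\frac12\log(1+C^2/v)$, equation (1) gives

$$\mathrm{Cap}<\gamma\le\tfrac12\log(1+C^2/\sigma^2).$$

The exponent exceeds the channel capacity, but stays bounded however large the causal noise is.

**3):** The unconstrained minimizer of the empirical denoising loss behaves differently. Already for Gaussian data, its collapse threshold is $(1+\tau^2/\sigma^2)^{d/2}$ samples (Biroli et al., 2024). For $\tau>C$ this is exponentially larger than $e^{\gamma d}$.

### 3.3 Covering number of the model class

**Theorem 2.** *For every $\eta>0$ there is $c>0$ such that, for large $d$, the set $\{p_{\sigma^2}:p\in\mathcal M_d\}$ is covered by at most $\exp(e^{(\gamma+\eta)d})$ balls of $L^1$ radius $e^{-cd}$.*

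**Remark:** The exponent cannot be lowered. Otherwise the argument of Appendix E would contradict Theorem 3 below.

**Proof sketch:** We first approximate a smoothed law by a mixture of polynomial images of Gaussians, whose conditional entropy power is nearly $1/J$. About $(NJ)^{d/2}$ components then dominate a fixed fraction of the law, up to a factor $e^{\varepsilon d}$. Concavity of entropy power bounds $NJ$ by approximately $e^{2\gamma}$. Finally, the sharp Young inequality shows that a little more noise brings the dominated part exponentially close to a linear space of dimension about $e^{\gamma d}$. We remove this part and repeat.

## 4 Theoretical results for score-based generative modeling

**Theorem 3.** *Under Assumption 1,*

$$\lim_{d\to\infty}\frac{R_{\rm SGM}}d=\mathrm{Cap}\cdot\Big(1-\frac a\gamma\Big)_+.$$

*If $a>\gamma$, then $R_{\rm SGM}\le e^{-cd}$ for some $c>0$ and all large $d$.*

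**Remark:** To first order, multiplying the sample size by $e^\gamma$ lets the learner handle one more node. Each remaining node costs $\mathrm{Cap}$ nats. Knowing the causal order does not change the limit.

## 5 Related Work

**Score matching:** Wibisono, Wu and Yang (2024) and Dou et al. (2024) obtain minimax rates in fixed dimension. Baliga (2026) lets the dimension grow under curvature and posterior covariance conditions, and determines sample sizes up to constant factors in the exponent. Biroli and Mézard (2024) find exact transitions at exponential sample sizes for kernel estimators. Our threshold is exact and concerns all estimators.

**Common randomness:** The label in our lower bound is generated as in Ahlswede and Csiszár (1998). Using feedback to create a label and then indexing a table with it comes from identification coding (Ahlswede and Dueck, 1989). Ahlswede and Zhang (1995) studied identification with noisy feedback for discrete channels.

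**Decompositions of measures:** Eldan, Lehec and Shenfeld (2020) show that a small log-Sobolev deficit implies proximity to a Gaussian mixture. We need a sharp component count when the deficit has order $d$. Our noising and denoising step resembles the proximal sampler (Lee, Shen and Tian, 2021). The choice of noise scale follows an averaging idea of El Alaoui and Montanari (2022). We also use soft covering (Wyner, 1975) and the iteration of hypercontractive bounds (Davies and Simon, 1984).

## 6 Conclusion and Limitations

For bounded mechanisms, denoising score estimation has sample threshold $e^{\gamma d}$. Our estimators are not computationally efficient, and we do not claim that gradient training attains the threshold. We assume equal causal noise variances, and Theorem 1 leaves the case $a=\gamma$ open. The hard models have large in-degree and no uniform bound on their derivatives. Any guarantee below the threshold must use an assumption that excludes them.

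## Appendix introduction

Appendix A lists the known results we use. Appendix B proves the lower bounds. Appendices C and D prove Theorem 2, from which Appendix E derives the upper bounds.

## A Relevant Lemmas

All vectors below have finite second moments.

**(F1) Heat flow.** We have $s_t(X_t)=-\mathbb E[Z|X_t]/\sqrt t$ and $\partial_th(X_t)=dJ(X_t)/2$. The score after further noising is the conditional expectation of the earlier score. Hence $J(X_t)$ is nonincreasing and at most $1/t$.

**(F2) Entropy power.** We have $N(X_t|W)\ge N(X|W)+t$. The function $t\mapsto N(X_t)$ is concave (Costa, 1985), with derivative $N(X_t)J(X_t)$.

**(F3) Perturbations.** For any coupling of $X$ and $X'$,

$$\mathrm{KL}(X_t\|X'_t)\le\frac{\|X-X'\|^2}{2t},\qquad h(X'_t)\ge h(X)-\frac{\|X-X'\|^2}{t}.$$

The first follows from joint convexity. The second is the regularization estimate for the heat flow (Ambrosio et al., 2008, Theorem 4.0.4 and Chapter 11). Both also hold conditionally.

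**(F4) Transport.** If $Q=\mathcal N(m,tI)$, then $W_2^2(P,Q)\le2t\,\mathrm{KL}(P\|Q)$ (Talagrand, 1996).

**(F5) Concentration.** Let $q$ be the density of $B+\sqrt uZ$, with $u>0$ fixed and $\|B\|=O(\sqrt d)$. Jensen's inequality gives $|\log q(y)|=O(d+|y|^2)$. Also $|\nabla\log q(y)|=O(\sqrt d+|y|)$ (Polyanskiy and Wu, 2016, Proposition 2). Fix $t,\varepsilon>0$ and let $|x|=O(\sqrt d)$. Gaussian concentration on $\{|Z|\le2\sqrt d\}$ shows that $\log q(x+\sqrt tZ)$ is within $\varepsilon d$ of its mean with probability $1-e^{-\Omega(d)}$.

**(F6) Integrated score error.** $\mathrm{KL}(p\|q)=\frac12\int_0^\infty\int|\nabla\log p_t-\nabla\log q_t|^2p_t\,dt$ (Verdú, 2010).

**(F7) Aggregation.** Let $\mathcal Q$ be a finite set of densities. From $n$ samples of any $p$, the progressive mixture $\hat q$ satisfies $\mathbb E\,\mathrm{KL}(p\|\hat q)\le\min_{q\in\mathcal Q}\mathrm{KL}(p\|q)+n^{-1}\log|\mathcal Q|$ (Yang and Barron, 1999).

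**(F8) Sharp Young inequality.** For $1<r<r'<\infty$, convolution with $\varphi_\zeta$ has $L^r\to L^{r'}$ norm $\sup_{w>0}\|\varphi_{w+\zeta}\|_{r'}/\|\varphi_w\|_r$ (Beckner, 1975).

We also use the rate-distortion, Slepian–Wolf and channel coding theorems (Cover and Thomas, 2006).

## B Proof of the lower bounds (Theorems 1 and 3)

Let $a<r<\gamma$, let $\eta>0$ be small, and put $Y=X+\sigma Z$.

**A recoverable label.** By rate-distortion theory, there are a length $\ell$ and a quantizer $\psi:\mathbb R^\ell\to\mathbb R^\ell$ with at most $e^{\ell(r+\eta)}$ values such that

$$\|\xi-\psi(\xi)\|^2\le\ell\tau^2e^{-2r},\qquad \xi\sim\mathcal N(0,\tau^2I_\ell).$$

The converse theorem gives $H(\psi(\xi))\ge\ell r$. For $\tilde\xi=\xi+\sigma Z$, the Gaussian maximum entropy bound gives

$$H(\psi|\tilde\xi)=H(\psi)+h(\tilde\xi|\psi)-h(\tilde\xi)\le\ell\Big[\eta+\frac12\log\frac{\tau^2+\sigma^2e^{2r}}{v}\Big]<\ell\,\mathrm{Cap}.$$

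The last inequality follows from (1) when $\eta$ is small.

Fix an integer $B$. Let $b$ be a multiple of $\ell$ with $b=(a+\eta)d/(rB)+O(1)$. Split the first $k=(B+1)b$ nodes into $B+1$ blocks. We choose the parameters so that $k/d$ is arbitrarily close to $a/\gamma$, and in particular $k<d$.

Let $W_j$ be the noise block $\xi[j]$, quantized by $\psi$ in pieces of length $\ell$. Combine a Slepian–Wolf code with a channel code, at a rate strictly between $H(\psi|\tilde\xi)/\ell$ and $\mathrm{Cap}$. This gives a map $E$ into $[-C,C]^b$ such that $W_j$ is recoverable with probability $1-o(1)$ from $\tilde\xi[j]$ and $E(W_j)+\tilde\xi[j+1]$. Set

$$X[1]=\xi[1],\qquad X[j+1]=E(W_j)+\xi[j+1]\quad(1\le j\le B).$$

These equations have the form (2), because past noises are functions of past variables.

The label $W=(W_1,\dots,W_B)$ is recoverable with probability $1-o(1)$ from the first $k$ coordinates $Y'$ of $Y$. To recover it, decode $W_1$, subtract $E(W_1)$ from the second block, and continue.

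**An unknown table.** For $i>k$ set $X^{(i)}=F_i(W)+\xi_i$. Put a prior on $F$ under which all entries are independent with law $P^*$.

The label is a string of i.i.d. symbols with total entropy at least $(a+\eta)d-O(1)$. By the law of large numbers, with probability $1-o(1)$ it takes a value of probability at most $e^{-(a+\eta/2)d}$. Hence a fresh label is absent from the training data $\mathcal T$ with probability $1-o(1)$. Given $\mathcal T$, the table entries at absent labels still follow the prior.

**Denoising loss.** For $i>k$, the $i$th score coordinate satisfies

$$v\,s^{(i)}(Y)+Y^{(i)}=\mathbb E[F_i(W)\mid Y,F].$$

By recoverability, the right side is within $o(1)$ of $F_i(W)$ in mean square. On the other hand, every function of $(\mathcal T,Y,W)$ has mean squared error at least $m^*-o(1)$ for $F_i(W)$. Indeed, at an absent label only $Y^{(i)}$ carries information about this entry. The triangle inequality gives Bayes risk at least $(d-k)(m^*/v^2-o(1))$.

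**Integrated loss.** At every noise level, the Bayes rule is the score of the posterior predictive density. By (F6), its risk is $I(F;Y|\mathcal T)$. Let $Y''$ be the last $d-k$ coordinates. Then

$$I(F;Y|\mathcal T)\ge I(F;Y''|Y',W,\mathcal T)-H(W|Y')\ge(d-k)\,\mathrm{Cap}-o(d),$$

where Fano's inequality bounds $H(W|Y')$. Letting $k/d$ approach $a/\gamma$ proves both lower bounds.

**Smoothness and curvature.** On the complete graph, replace $f_i$ by

$$(1-1/m)\,f_i*\varphi_{1/m}+\frac C{md}\sum_{j<i}\sin(\omega_mx^{(j)}).$$

This function is smooth and bounded by $C$. Its first term has bounded derivatives, and $\mathbb E\sin^2(\omega X^{(j)})\ge(1-e^{-2\omega^2\tau^2})/2$. So any curvature margin holds for large $\omega_m$.

As $m\to\infty$, the densities converge almost everywhere, hence in $L^1$. Their smoothed scores therefore converge pointwise. By Fatou's lemma, the limit inferior of any estimator's risk is at least its risk at the original model. ∎

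## C Decomposition into polynomial images of Gaussians

**Lemma 1 (Stability of the score).** *For $\delta,\varepsilon>0$ there is $\omega>0$ with the following property in every dimension. Let $U=V+\sqrt\delta Z$ have score $s$, and put $j(x)=J(V_x)$. If $U'$ has the same law as $U$ and $\|U-U'\|^2\le\omega d$, then*

$$\|s(U)-s(U')\|^2\le\big(4(j(\delta)-j(2\delta))+\varepsilon\big)d.$$

*Proof.* Rescale so that $\delta=1$. Only the law of $(U,U')$ matters, so we may assume that $V$ and $U'$ are independent given $U$. Take a small $x>0$ and put $\omega=x^4$. Define

$$U''=U'+\sqrt xZ',\qquad \bar s=-\frac{\mathbb E[Z'|U'']}{\sqrt x},\qquad S=-\frac{\mathbb E[Z'|U'',V]}{\sqrt x}.$$

Let $\Delta=j(1)-j(1+x)$. By (F1), $\|s(U')-\bar s\|^2=\Delta d$. Also $\mathbb E\langle s(U),\bar s\rangle=-\mathbb E\langle Z,\bar s\rangle$ and $\mathbb E\langle S,\bar s\rangle=\|\bar s\|^2\le d$. Therefore

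$$\|s(U)-\bar s\|^2=\Delta d+2\mathbb E\langle Z+S,\bar s\rangle\le\Delta d+2\sqrt d\,\|Z+S\|.$$

It suffices to show that $\|Z+S\|^2=O(x)d$.

Let $u\in\{x/2,x\}$. By (F3), the law of $U'_u$ given $V$ has average divergence at most $x^3d$ from $\mathcal N(V,(1+u)I)$. Moreover $\|U'_u-V\|^2=(1+u+O(x^2))d$. Expanding the divergence gives

$$h(U'_u|V)=\tfrac d2\log(2\pi e(1+u))+O(x^2)d.$$

Applying (F1) conditionally on $V$,

$$\|S\|^2\le\tfrac4x\big[h(U'_x|V)-h(U'_{x/2}|V)\big]\le(1+O(x))d.$$

For $D=U''-V$ we have $\mathbb E\langle S,D\rangle=-d$ and $\|D\|^2=(1+O(x))d$. Hence $\|S+D\|^2=O(x)d$. Since $\|D-Z\|^2\le2xd$, the claim follows. ∎

**Lemma 2 (Decomposition).** *For $M,\varepsilon>0$ there is an integer $D$ with the following property. Let $V^*\in\mathbb R^d$ be a Gaussian-smoothed vector with $\|V^*\|^2\le Md$ and $J:=J(V^*)\le M$. There are a variable $W$, an independent $G\sim\mathcal N(0,I_{Dd})$, and polynomial maps $\Phi_w$ of degree at most $D$, such that*

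$$W_2(\Phi_W(G),V^*)\le\varepsilon\sqrt d,\qquad N(\Phi_W(G)|W)\ge\frac1{J+\varepsilon}.$$

*Proof.* Put $c=\varepsilon/4$. We will choose a small $\alpha>0$ and then a small $\theta\le c/10$. Set

$$\delta_0=\frac{2c}{(M+4c)^2},\qquad\delta_k=4^{-k}\delta_0,\qquad m=\Big\lceil\frac{M+c}{\theta^2}\Big\rceil.$$

Start with $W=V^*$ and $V=W+\sqrt\alpha Z$. We keep $W$ fixed and update $V$ while $N(V|W)<1/(J+4c)$. For the current $V$, define

$$j(x)=J(V_x),\qquad \bar\jmath(x)=\frac1x\int_0^xj=\frac{2(h(V_x)-h(V))}{xd}.$$

Both functions are nonincreasing. Each update is adapted to the current law, so earlier errors are not amplified.

**Move A: $\bar\jmath(\delta_m)>J+c$.** Add Gaussian noise of variance $\delta_m$. Then $h(V)$ rises by at least $(J+c)\delta_md/2$, and $h(V|W)$ does not fall.

**Move B: $\bar\jmath(\delta_m)\le J+c$.** By pigeonholing, some $\delta\in\{\delta_1,\dots,\delta_m\}$ satisfies $\bar\jmath(\delta)-\bar\jmath(4\delta)\le\theta^2$. Since $j(2\delta)\ge2\bar\jmath(4\delta)-\bar\jmath(2\delta)$,

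$$J+c\ge\bar\jmath(\delta)\ge j(\delta)\ge j(2\delta)\ge\bar\jmath(\delta)-2\theta^2.\tag{4}$$

Let $U=V+\sqrt\delta Z$, with score $s$. Draw $\tilde V$ from the law of $V$ given $U$, using fresh randomness. Then $\tilde V$ has the law of $V$, and $I(W;\tilde V)\le I(W;U)$. Thus $h(\tilde V|W)\ge h(U|W)-h(U)+h(V)$. By (F2) and (4),

$$\frac{h(\tilde V|W)-h(V|W)}d\ge\frac12\log(1+\delta(J+4c))-\frac{\delta(J+c)}2\ge c\delta.\tag{5}$$

We now approximate $\tilde V$ by a polynomial. We have $\|V-U-\delta s(U)\|^2=(\delta-\delta^2j(\delta))d$ and $h(V|U)=h(V)-h(U)+\frac d2\log(2\pi e\delta)$. Hence

$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(V|U)\,\|\,\mathcal N(U+\delta s(U),\delta I)\big)=\tfrac{\delta d}2(\bar\jmath(\delta)-j(\delta))\le\delta\theta^2d.$$

By (F4), there is a coupling with a standard Gaussian $Z'$, independent of $(W,G,Z)$, such that

$$\|\tilde V-U-\delta s(U)-\sqrt\delta Z'\|\le\sqrt2\,\theta\delta\sqrt d.$$

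Given $W$, the vector $U$ is a polynomial of some degree $D_0$ in $(G,Z)$. Replace these Gaussians by $\lambda$-correlated copies to obtain $U'$. The Hermite expansion gives $\|U-U'\|^2\le2(1-\lambda^{D_0})\|U\|^2$. The invariants below give $\|U\|^2=O(d)$. So, for a constant $\lambda<1$ close to one, Lemma 1 and (4) yield

$$\|s(U)-s(U')\|^2\le9\theta^2d.$$

The left side equals $2\sum_k(1-\lambda^k)\|g_k\|^2$, where $g_k$ is the degree-$k$ Hermite part of $s(U)$ given $W$. Truncate at a degree $D_1$ with $\lambda^{D_1}\le1/2$. The resulting polynomial $\Psi$ satisfies $\|s(U)-\Psi\|\le3\theta\sqrt d$.

Put $w=5\theta\delta$ and $V'=U+\delta\Psi+\sqrt\delta Z'$. Then $\|V'-\tilde V\|\le w\sqrt d$. Replace $V$ by $V'+\sqrt wZ''$. By (F3) and (5), $h(V)$ falls by at most $wd$, while $h(V|W)$ rises by at least $c\delta d/2$.

**Putting things together.** Let $T_A$ be the total variance added in A moves. Let $T_B$ be the sum of the values of $\delta$ in B moves. Put $r=5\theta T_B$ and $t=\alpha+T_A+r$. By induction,

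$$W_2(V,V^*_t)\le r\sqrt d,\qquad h(V)\ge h(V^*)+\big[(J+c)T_A/2-r\big]d.$$

Initially $N(V|W)=\alpha$, and before every move $N(V|W)<1/(4c)$. Hence $T_B$ is bounded by a constant that does not depend on $\theta$. Choose $\theta$ so that $r\le\alpha$ throughout.

By (F3) and (F1),

$$h(V)\le h(V^*_{t+r})+rd\le h(V^*)+[J(t+r)/2+r]d.$$

Comparing the two entropy bounds gives $cT_A\le(3M+4)\alpha$. Each move adds at least $\delta_m$ to $T_A+T_B$. So the procedure stops after a bounded number of moves, and the final degree is bounded. Finally, $W_2(V,V^*)\le(r+\sqrt t)\sqrt d\le\varepsilon\sqrt d$ for small $\alpha$. ∎

## D Proof of the covering bound (Theorem 2)

**Lemma 3 (Entropy budget).** *For $\eta>0$ there are $\zeta\in(0,\sigma^2/2)$ and $\varepsilon_0>0$ with the following property. Put $t=\sigma^2-\zeta$ and $t_0=\sigma^2-2\zeta$. If $p\in\mathcal M_d$, $p(A)\ge e^{-\varepsilon_0d}$ and $\mu=p(\cdot|A)$, then*

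$$N(\mu_t)J(\mu_{t_0})\le e^{2(\gamma+\eta)},\qquad N(\mu_{\sigma^2})-N(\mu_t)\le\zeta e^{2(\gamma+\eta)}.$$

*Proof.* Let $S=ve^{2\mathrm{Cap}}$ and $Y=X+\sigma Z$. Consider

$$F_1=\log p(X)+\tfrac d2\log(2\pi e\tau^2),\qquad F_2=-\sum_i\log\rho(Y^{(i)})-\tfrac d2\log(2\pi eS).$$

In causal order, each is a sum of terms with nonpositive conditional means. For $F_1$ the terms are $(1-\xi_i^2/\tau^2)/2$, and for $F_2$ this follows from (3). Every term is $O(1+\xi_i^2+(Z^{(i)})^2)$. Thus $\log\mathbb Ee^{\lambda F_l}\le O(\lambda^2)d$ for small $\lambda>0$.

Jensen's inequality with $\lambda=\sqrt{\varepsilon_0}$ gives $\mathbb E[F_l\mid X\in A]\le O(\sqrt{\varepsilon_0})d$. Now $h(\mu)=-\mathbb E_\mu\log p+\log p(A)$, and entropy is at most cross-entropy. Therefore

$$N(\mu_{\sigma^2})-N(\mu)\le S-\tau^2+O(\sqrt{\varepsilon_0})=\sigma^2e^{2\gamma}+O(\sqrt{\varepsilon_0}).$$

By (F2), $N(\mu_{t_0})J(\mu_{t_0})\le(N(\mu_{\sigma^2})-N(\mu))/t_0$. By (F1), $N(\mu_t)\le(t/t_0)N(\mu_{t_0})$. This proves the first claim for small $\zeta$ and $\varepsilon_0$. The second follows from concavity and $J(\mu_t)\le J(\mu_{t_0})$. ∎

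**Lemma 4 (Partial domination).** *Fix $R,b,\eta,\varepsilon,t_0,\zeta>0$ and put $t=t_0+\zeta$. There are $\beta>0$ and, for large $d$, a set $\mathcal D$ of densities of the form in (F5), with $\log|\mathcal D|\le e^{(b+4\eta)d}$, such that the following holds. If $\mu$ is supported in $\{|x|\le R\sqrt d\}$ and $N(\mu_t)J(\mu_{t_0})\le e^{2b}$, then some $\nu\in\mathcal D$ satisfies*

$$\mathbb P_{V\sim\mu_t}\big(\mu_t(V)\le e^{\varepsilon d}\nu(V)\big)\ge\beta.$$

*Proof.* Apply Lemma 2 to $V^*\sim\mu_{t_0}$ with a small accuracy $\varepsilon'$. Couple the variables so that $\|V^*-\Phi_W(G)\|\le\varepsilon'\sqrt d$, and put $V=V^*+\sqrt\zeta Z$. By (F3), for small $\varepsilon'$ and large $d$,

$$I(W;V)\le\tfrac d2\log\big(N(\mu_t)(J(\mu_{t_0})+\varepsilon')\big)+\varepsilon'^2d/\zeta\le(b+\eta)d-1.$$

The maps $\Phi_w$ lie in a subspace of Gaussian $L^2$ of dimension $d^{O(1)}$. Take an $\varepsilon'\sqrt d$-net of its ball of radius $R'\sqrt d$. The net has log-cardinality $d^{O(1)}$. Let $\tilde\Phi_w$ be the net point nearest to $\Phi_w$.

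For $r(W)^2=\mathbb E[|V^*|^2\mid W]$ we have $\mathbb Er^4=O(d^2)$. So $\mathbb E(r-R'\sqrt d)_+^2\le\varepsilon'^2d$ for a large constant $R'$. The triangle inequality then gives $\|V^*-\tilde\Phi_W(G)\|\le4\varepsilon'\sqrt d$.

Let $\kappa_w$ be the density of $\tilde\Phi_w(G)+\sqrt\zeta Z$, and let $q_w$ be the density of $V$ given $W=w$. By (F3), $\mathbb E\,\mathrm{KL}(q_W\|\kappa_W)\le8\varepsilon'^2d/\zeta$. Define

$$\mathcal E=\{(w,y):q_w(y)\le e^{(b+2\eta)d}\mu_t(y),\ \ q_w(y)\le e^{\varepsilon d/2}\kappa_w(y)\}.$$

The negative part of a log-likelihood ratio has mean at most one. Put $8\beta=\eta/(b+2\eta)$. By Markov's inequality, the first condition holds at $(W,V)$ with probability at least $8\beta$. For small $\varepsilon'$, the second fails with probability at most $4\beta$. Hence $g(y)=\mathbb P(\mathcal E\mid V=y)$ is at least $2\beta$ on a set of $\mu_t$-mass at least $2\beta$.

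Draw $M=\lceil e^{(b+3\eta)d}\rceil$ independent copies $W_l$ of $W$, and let $\nu=M^{-1}\sum_l\kappa_{W_l}$. Then

$$e^{\varepsilon d/2}\frac{\nu(y)}{\mu_t(y)}\ge\frac1M\sum_l1_{\mathcal E}(W_l,y)\frac{q_{W_l}(y)}{\mu_t(y)}.$$

The right side has mean $g(y)$ and variance at most $e^{-\eta d}$. By Chebyshev's inequality, for some draw it is at least $\beta$ on a set of mass at least $\beta$. For large $d$ we have $\beta\ge e^{-\varepsilon d/2}$. Let $\mathcal D$ consist of all averages of $M$ densities arising from the net. ∎

**Lemma 5 (Few large singular values).** *For $\zeta,\eta,M>0$ there is $c_0>0$ with the following property. Let $\nu$ be any density. Let $N_1>0$ and $N_1+\zeta\le N_2\le M$, and put $e^{2g}=(N_2-N_1)/\zeta$. Define*

$$B=\{\nu\le(2\pi eN_1)^{-d/2}\},\quad T=\{\nu_\zeta\ge(2\pi eN_2)^{-d/2}\},\quad Kf=1_T\frac{(f1_B\nu)*\varphi_\zeta}{\nu_\zeta}.$$

*Then $K:L^2(\nu)\to L^2(\nu_\zeta)$ has at most $e^{(g+2\eta)d}$ singular values above $e^{-c_0d}$.*

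*Proof.* Both $K$ and $K^*$ are restricted conditional expectations, so they contract every $L^r$ norm.

Take a small $y\in(0,1/2)$ and put $x=yN_1/N_2$. Define $r<r'$ by $1/r=1-x$ and $1/r'=1-y$. A Gaussian integral gives, uniformly in $w$,

$$\tfrac2d\log\|\varphi_w\|_r=-x\log(2\pi ew)+O(x^2).$$

The density bounds on $B$ and $T$, together with (F8), imply

$$\tfrac2d\log\|K\|_{r\to r'}\le\sup_{w>0}\Big[y\log\frac{N_2}{w+\zeta}-x\log\frac{N_1}w\Big]+O(y^2)=2g(y-x)+O(y^2).$$

The supremum is attained at $w=N_1e^{-2g}$. Since $y-x\ge y\zeta/M$, a small constant $y$ gives

$$\|K\|_{r\to r'}\le\exp\big((1/r-1/r')(g+\eta/2)d\big).$$

Riesz–Thorin interpolation with $\|K\|_{\infty\to\infty}\le1$ gives the same formula for all pairs $(ur,ur')$ with $u\ge1$. Apply it $m$ times, starting from exponent 2. The exponents telescope, so

$$\|(K^*K)^m\|_{2\to Q}\le e^{(g+\eta/2)d/2},\qquad Q=2(r'/r)^m.$$

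The kernel of $K$ with respect to $\nu$ is at most $(eM/\zeta)^{d/2}$. By Jensen's inequality, $\|K\|_{Q\to\infty}\le(eM/\zeta)^{d/(2Q)}$. Since $r'/r\ge1+y\zeta/M$, a constant $m$ achieves

$$\|K(K^*K)^m\|_{2\to\infty}^2\le e^{(g+\eta)d}.$$

On a probability space, the $2\to\infty$ norm bounds the Hilbert–Schmidt norm. So the singular values of $K$ satisfy $\sum_i\lambda_i^{4m+2}\le e^{(g+\eta)d}$. Take $c_0=\eta/(4m+2)$. ∎

**Proof of Theorem 2.** Put $R=C+2\tau$, so that $\mathbb P(|X|>R\sqrt d)\le e^{-d/2}$. Given $\eta$, choose constants in this order:

- $\zeta$ and $\varepsilon_0$ from Lemma 3;
- $c_0$ from Lemma 5, with $M=2(R^2+\sigma^2)$;
- a sufficiently small $\varepsilon\le c_0/4$;
- $\beta$ and $\mathcal D$ from Lemma 4, with $b=\gamma+\eta$.

**One piece.** Let $A\subset\{|x|\le R\sqrt d\}$ satisfy $p(A)\ge e^{-\varepsilon_0d/2}$, and put $\mu=p(\cdot|A)$. Lemmas 3 and 4 supply $\nu\in\mathcal D$. By (F5), the points $x\in A$ with

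$$\mathbb E\log(\mu_t/\nu)(x+\sqrt tZ)\le2\varepsilon d$$

have $\mu$-mass at least $\beta/2$. Split these points into a bounded number of sets, on each of which $\mathbb E\log\nu(x+\sqrt tZ)$ and $\mathbb E\log\nu_\zeta(x+\sigma Z)$ vary by at most $\varepsilon d$. This is possible because both are $O(d)$. The heaviest set $A'$ has $\mu(A')\ge\beta'$ for a constant $\beta'>0$.

Put $\mu'=p(\cdot|A')$. Since $\mu'_t\le\mu_t/\beta'$,

$$\mathrm{KL}(\mu'_{\sigma^2}\|\nu_\zeta)\le\mathrm{KL}(\mu'_t\|\nu)\le3\varepsilon d.$$

Let $V\sim\mu'_t$ and $Y=V+\sqrt\zeta Z$. By (F5) and the choice of $A'$, with probability $1-e^{-\Omega(d)}$,

$$\mu'_t(V)\le e^{4\varepsilon d}\nu(V),\quad-\log\nu(V)\ge h(\mu'_t)-2\varepsilon d,\quad-\log\nu_\zeta(Y)\le h(\mu'_{\sigma^2})+5\varepsilon d.\tag{6}$$

Round $e^{-4\varepsilon}N(\mu'_t)$ down to a multiple $N_1$ of $\varepsilon$. Round $e^{10\varepsilon}N(\mu'_{\sigma^2})$ up to a multiple $N_2$ of $\varepsilon$. Both entropy powers lie in $[t,R^2+\sigma^2]$. For small $\varepsilon$, (F2) and Lemma 3 applied to $A'$ show that Lemma 5 applies with $g\le\gamma+2\eta$.

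Let $f=(\mu'_t/\nu)\,1\{\mu'_t\le e^{4\varepsilon d}\nu\}$. Then $\|f\|_{L^2(\nu)}\le e^{2\varepsilon d}$, and (6) gives

$$\|\mu'_{\sigma^2}-\nu_\zeta Kf\|_1\le e^{-\Omega(d)}.$$

Discarding singular values at most $e^{-c_0d}$ changes $Kf$ by at most $e^{-c_0d/2}$ in $L^2(\nu_\zeta)$, hence also in $L^1(\nu_\zeta)$. So $\mu'_{\sigma^2}$ is within $L^1$ distance $e^{-\Omega(d)}$ of a linear space of dimension at most $e^{(\gamma+4\eta)d}$. This space depends only on $(\nu,N_1,N_2)$.

**Putting things together.** Start with $A$ equal to the whole ball and repeatedly remove $A'$. After $O(d)$ rounds, the remaining mass is below $e^{-\varepsilon_0d/2}$. Thus $p_{\sigma^2}$ is within $e^{-cd}$ of a sum of $O(d)$ of these spaces, for some $c>0$.

The logarithm of the number of such sums is $O(d)e^{(\gamma+5\eta)d}$. In each sum, the $L^1$ ball of radius 2 has an $e^{-cd}$-net of log-cardinality $O(d^2)e^{(\gamma+4\eta)d}$. Replacing $\eta$ by $\eta/6$ and decreasing $c$ completes the proof. ∎

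## E Proof of the upper bounds (Theorems 1 and 3)

**From covering to divergence.** By doubling the radius in Theorem 2, we may take the centers in the class. Call the new radius $\delta$. Replace each center $q$ by $\bar q=(1-\delta)q+\delta\rho^{\otimes d}$, and call the resulting set $\mathcal Q_d$.

Suppose $\|p_{\sigma^2}-q\|_1\le\delta$. Since $z\log z\le(z-1)(1+\log z)$ for $z\ge1$,

$$\mathrm{KL}(p_{\sigma^2}\|\bar q)\le\int(p_{\sigma^2}-\bar q)_+\Big(1+\log_+\frac{p_{\sigma^2}}{\delta\rho^{\otimes d}}\Big)=O(d\sqrt\delta).\tag{7}$$

The last step is Cauchy–Schwarz, since the logarithm is $O(d+|y|^2)$.

**Above the threshold.** Let $a>\gamma$ and take $\eta<a-\gamma$. Add noise of variance $\sigma^2$ to the samples and apply (F7) to $\mathcal Q_d$. This gives

$$\mathbb E\,\mathrm{KL}(p_{\sigma^2}\|\hat q)\le e^{-\Omega(d)}.$$

By (F6), the scores $\hat s_t=\nabla\log\hat q_{t-\sigma^2}$ have the same expected SGM loss.

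For Theorem 1, note that $\gamma$ is continuous in the denoising variance. Choose $u<\sigma^2$ whose exponent is still below $a$. As above, obtain $\hat q$ with $\mathbb E\,\mathrm{KL}(p_u\|\hat q)\le e^{-\Omega(d)}$. Put $\zeta=\sigma^2-u$, and let $\chi$ be projection onto the ball of radius $2\sqrt{\zeta d}$. Define

$$\hat s(y)=\zeta^{-1}\,\mathbb E_{V\sim\hat q}\big[\chi(V-y)\mid V+\sqrt\zeta Z=y\big].$$

The true score has the same form, with $p_u$ in place of $\hat q$ and without $\chi$. Inserting $\chi$ costs $e^{-\Omega(d)}$ in mean square. By the chain rule, the average divergence between the two posteriors is at most $\mathrm{KL}(p_u\|\hat q)$. Pinsker's inequality therefore gives

$$L_{\rm DSM}(\hat s,p)\le O(d)\,\mathrm{KL}(p_u\|\hat q)+e^{-\Omega(d)}.$$

This proves part 2 of Theorem 1.

**At or below the threshold.** Let $0<a\le\gamma$. Fix $\lambda\in(0,a/\gamma)$ and put $k=\lfloor\lambda d\rfloor$. The first $k$ nodes of a causal order form a model in $\mathcal M_k$.

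Consider all densities $\bar q\otimes\rho^{\otimes(d-k)}$, where $\bar q\in\mathcal Q_k$ is placed on any set of $k$ coordinates. For small $\eta$, this family has log-cardinality $o(n)$. Given the earlier noised coordinates, each later one is a mixture of laws $\mathcal N(u,v)$ with $|u|\le C$. By the chain rule, (3) and (7), some member of the family has divergence at most $(d-k)\,\mathrm{Cap}+o(1)$ from $p_{\sigma^2}$.

Now (F7) and (F6) give $\limsup R_{\rm SGM}/d\le(1-\lambda)\,\mathrm{Cap}$. Let $\lambda\uparrow a/\gamma$. For $a=0$, use $\rho^{\otimes d}$ alone. Together with Appendix B, this proves Theorem 3. ∎
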